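\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nc}{N_{\rm c}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{Age-period-cohort models of the Lee-Carter type are generically identifiable unless they are saturated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cohort extension of the Lee-Carter model is widely used and hard to fit, and it has been doubted that its usual constraints identify it. This paper considers fully parametric models with any number of period terms and any number of cohort terms. We prove that as soon as the mortality table has one cell more than the model has effective parameters, a generic parameter is globally identifiable up to the evident invariances. Smaller tables make the model saturated. It follows that plug-in models are identifiable without a time series model for the latent processes, and that the Poisson maximum likelihood estimator is consistent and asymptotically normal for large exposures. We also show how fitting can fail despite identifiability. If the period index is close to a straight line, descent algorithms diverge from an open set of starting values, although the likelihood has a unique maximiser.
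\end{abstract}

{\bf Keywords:} Identifiability; Lee-Carter model; Renshaw-Haberman model; Age-period-cohort model; Plug-in model; Maximum likelihood.

\section{Introduction}
That mortality depends on the year of birth, and not only on age and calendar year, was noticed by \cite{Derrick} and \cite{Kermack}. Because cohort equals period minus age, the three influences are hard to separate. In the additive model a linear trend can be moved freely between them, and this indeterminacy is well understood; see \cite{Holford} and \cite{Kuang}. Much of mortality forecasting relies instead on the bilinear model of \cite{LC} and on its cohort extension by \cite{RH}. The latter describes the log death rate at age $x$ in year $t$ by
\begin{equation}\label{eq:RH}
\eta_{x,t}=\alpha_x+\beta_x^{(1)}\kappa_t+\beta_x^{(0)}\iota_{t-x},\qquad x=0,\ldots,X,\ t=1,\ldots,T.
\end{equation}
Variants with several period terms are common, and variants with several cohort terms are also of interest; see \cite{HB} and \cite{GuoLi}. We therefore study
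\begin{equation}\label{eq:model}
\eta_{x,t}=\alpha_x+\beta_x^{(1)\top}\kappa_t+\beta_x^{(0)\top}\iota_{t-x},\qquad \beta_x^{(1)},\kappa_t\in\R^p,\quad \beta_x^{(0)},\iota_h\in\R^q,
\end{equation}
for arbitrary $p,q\geq1$. The model is called fully parametric if the indices $\kappa$ and $\iota$ are treated as parameters, and a plug-in model if they are treated as stochastic processes.

Without cohort terms, identifiability comes down to the factorisation of a matrix of low rank; cf.~\cite{NN}. With a cohort term the situation has remained unclear. Algorithms for fitting \eqref{eq:RH} converge slowly or not at all, and their output depends on the starting values; see \cite{Cairns}, \cite{Currie} and \cite{GuoLi}. \cite{HV} found an additional invariance that appears when $\kappa$ is exactly linear, attributed the difficulties to approximate non-identifiability, and proposed a further constraint. \cite{HB} analysed the invariances of a broad class of cohort models and their effect on projections. \cite{BRU}, whose paper is our starting point, constructed two parameter vectors that satisfy the usual constraints and give the same table. They contrasted this with the plug-in version of \eqref{eq:RH}, for which they obtained identifiability when $\kappa$ and $\iota$ are independent random walks.

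The known counterexamples are special. In that of \cite{BRU}, for instance, all but two cohort loadings vanish. This leaves three questions. Is a typical parameter of the fully parametric model identifiable? Does identifiability of plug-in models depend on the time series model that is plugged in? And if the model is identifiable, how can the algorithms diverge? We know of no earlier answer to the first question, even for \eqref{eq:RH}. We answer it for all $p$ and $q$, down to the smallest table on which the model is not saturated. We then show that plug-in models need neither random walks nor independence. Finally, we show that the likelihood of \eqref{eq:RH} has ridges that run off to infinity and trap the algorithms.

The main proof uses stress matrices. \cite{Connelly} used them to prove global rigidity of frameworks, and \cite{SC} and \cite{KTT} carried the idea over to matrix completion. In that work a stress of maximal rank is a hypothesis, to be checked case by case. Our main task is to prove that one exists for all $X$, $T$, $p$ and $q$ in question. For this we degenerate minors to their diagonal terms, a classical device; see \cite{Sturmfels} and \cite{HT}.

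Section \ref{sec:count} counts parameters. Section \ref{sec:ident} contains the identifiability theorems, and section \ref{sec:est} the results on estimation. A discussion follows, and the proofs are collected in the appendix.

\section{Invariances and a count of parameters}\label{sec:count}
Let $B$ and $C$ be the matrices with rows $\beta_x^{(1)\top}$ and $\beta_x^{(0)\top}$. Write $\theta=(\alpha,B,\kappa,C,\iota)$ for the parameter, $\Theta$ for the real vector space of all parameters, and $\eta(\theta)$ for the table \eqref{eq:model}. Throughout we assume
\begin{equation}\label{eq:size}
X+1\geq p+q,\qquad T-1\geq p+2q.
\end{equation}
Smaller tables are covered by remark \ref{rem:main}. The table does not change if $\theta$ is replaced by
\begin{equation}\label{eq:equiv}
\begin{gathered}
\tilde B=BA_1,\qquad \tilde C=CA_0,\qquad \tilde\alpha=\alpha-Bv_1-Cv_0,\\
\tilde\kappa_t=A_1^{-1}(\kappa_t+v_1),\qquad \tilde\iota_h=A_0^{-1}(\iota_h+v_0+z_h).
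\end{gathered}
\end{equation}
There are three ingredients here.
\begin{enumerate}
\item {\it Changes of basis:} $A_1$ and $A_0$ are invertible matrices. They account for $p^2+q^2$ parameters.
\item {\it Changes of level:} $v_1$ and $v_0$ are vectors. They account for $p+q$ parameters.
\item {\it Corner cohorts:} $z_h$ is orthogonal to $\beta_x^{(0)}$ for every age $x$ at which cohort $h$ is observed. If any $q$ rows of $C$ are independent, $z_h$ can be non-zero only for cohorts observed fewer than $q$ times. This accounts for $q(q-1)$ parameters, and for none if $q=1$.
\end{enumerate}
We call $\theta$ and $\tilde\theta$ equivalent if they are related by \eqref{eq:equiv}. Subtracting these three numbers from $\dim\Theta$ leaves $(X+1)T-\delta$ effective parameters, where
\begin{equation}\label{eq:delta}
\delta=(X+1-p-q)(T-1-p-2q)-3pq.
\end{equation}
Thus $\delta$ is the nominal number of residual degrees of freedom.

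\section{Identifiability of fully parametric and plug-in models}\label{sec:ident}
\subsection{Preliminaries}
A property holds for a generic point of an affine space if it holds outside the zero set of a non-zero polynomial. It then holds on an open set of full Lebesgue measure. We call $\theta$ identifiable if every $\tilde\theta\in\Theta$ with $\eta(\tilde\theta)=\eta(\theta)$ is equivalent to $\theta$. No condition is imposed on $\tilde\theta$. We call $\theta$ locally identifiable if this is true for all $\tilde\theta$ near $\theta$. The model is saturated if $\eta(\Theta)$ contains a non-empty open set of tables.

A normalisation is an affine subspace $\Theta_0\subset\Theta$ of dimension $(X+1)T-\delta$ such that a generic $\theta\in\Theta$ is equivalent to exactly one point of $\Theta_0$. For $p=q=1$ the usual constraints
\begin{equation}\label{eq:constr}
\sum_x\beta_x^{(0)}=\sum_x\beta_x^{(1)}=1,\qquad \sum_t\kappa_t=\sum_h\iota_h=0
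\end{equation}
define one. In general one may require that $B$ and $C$ begin with an identity matrix, that $\kappa_1=0$ and $\iota_0=0$, and that the last $q-\ell$ entries of $\iota_h$ vanish if cohort $h$ is observed $\ell<q$ times.

\subsection{Fully parametric models}
The following is our main result.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under \eqref{eq:size}, with $\delta$ given by \eqref{eq:delta}.
\begin{enumerate}
\item[(i)] If $\delta>0$, a generic $\theta$ is identifiable, and $\eta(\Theta)$ has dimension $(X+1)T-\delta$.
\item[(ii)] If $\delta=0$, the model is saturated and a generic $\theta$ is locally identifiable.
\item[(iii)] If $\delta<0$, the model is saturated and a generic $\theta$ is not locally identifiable.
\end{enumerate}
\end{theorem}

In particular, for $\delta>0$ a generic table in the model determines how its trend is divided between period and cohort. This is exactly what fails in the additive model.

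\begin{remark}\label{rem:main}
(i) For model \eqref{eq:RH} we have $\delta=(X-1)(T-4)-3$. Hence \eqref{eq:constr} identifies a generic parameter from three ages and eight years, from four ages and six years, from six ages and five years, and from every larger table.\\
(ii) The word `generic' cannot be dropped, as the example of \cite{BRU} shows.\\
(iii) Identifiability is preserved if $\alpha_x$, $\beta_x^{(1)}$ and $\beta_x^{(0)}$ are multiplied by a common non-zero number depending on $x$. For $q=1$ and $\delta>0$ it therefore holds for every $\beta^{(0)}$ without zero entries and generic remaining parameters. This includes the popular choice of a constant $\beta^{(0)}$.\\
(iv) A table that violates \eqref{eq:size} is part of a table that satisfies \eqref{eq:size} with $\delta=-3pq$. The model is therefore saturated on it.\\
(v) For $\delta=0$ we do not decide whether identifiability is also global.
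\end{remark}

\subsection{Plug-in models}
Now let $(\alpha,B,C)$ be deterministic and let $(\kappa,\iota)$ be a random vector with an unspecified distribution. The indices may be non-stationary and may depend on each other. By the increments of the indices we mean the vector formed by
\begin{equation}\label{eq:incr}
\kappa_{t+1}-\kappa_t,\quad 1\leq t\leq T-1,\qquad\mbox{and}\qquad \iota_{h+1}-\iota_h,\quad q-X\leq h\leq T-q.
\end{equation}
For $q=1$ these are all first differences.

\begin{theorem}\label{thm:plugin}
Let $\delta>0$, let $(\alpha,B,C)$ be generic, and suppose that the distribution of $(\kappa,\iota)$ is not concentrated on a hyperplane. Let $(\tilde\alpha,\tilde B,\tilde C)$ and $(\tilde\kappa,\tilde\iota)$ define any other plug-in model with the same $p$ and $q$. Assume one of the following.
\begin{enumerate}
\item[(a)] In both models the indices have finite second moments and we observe $\eta_{x,t}+\epsilon_{x,t}$. The errors are centred, have a common unknown variance, and are uncorrelated with each other and with the indices. The two models give the same expected values and covariances.
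\item[(b)] In both models we observe death counts that, given the indices, are independent Poisson variables with means $E_{x,t}\exp(\eta_{x,t})$ for known $E_{x,t}>0$. The two models give the same distribution of the counts.
\end{enumerate}
Then $\tilde B=BA_1$ and $\tilde C=CA_0$ for invertible matrices $A_1$ and $A_0$. Under (a) the error variances agree, and the increments of $(A_1\tilde\kappa,A_0\tilde\iota)$ and of $(\kappa,\iota)$ have the same expected values and covariances. Under (b) these increments have the same joint distribution.
\end{theorem}

For generic loadings, identifiability of a plug-in model thus comes from the age-period-cohort structure itself. It does not come from the choice of a time series model.

\section{Some consequences for estimation}\label{sec:est}
We return to the fully parametric model. Let $Y=(Y_{x,t})$ be a table of observed log death rates, let $w_{x,t}>0$ be fixed weights, and put
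\[
L_Y(\theta)=\sum_{x,t}w_{x,t}\,\varrho\big(\eta_{x,t}(\theta),Y_{x,t}\big).
\]
Here either $\varrho(\eta,y)=(\eta-y)^2$ or $\varrho(\eta,y)=2\{e^\eta-e^y-e^y(\eta-y)\}$. Minimising $L_Y$ is weighted least squares in the first case. In the second case it is Poisson maximum likelihood with exposures proportional to $w_{x,t}$.

\begin{theorem}\label{thm:mle}
Let $\delta>0$, let $\Theta_0$ be a normalisation and let $\theta$ be a generic point of $\Theta_0$. For all $Y$ in a neighbourhood of $\eta(\theta)$ the function $L_Y$ has exactly one global minimiser $\hat\theta$ on $\Theta_0$, and $\hat\theta$ is smooth in $Y$.

In particular, let the death counts be independent Poisson variables with means $Ew_{x,t}\exp(\eta_{x,t}(\theta))$ and let $E\to\infty$. With probability tending to one the maximum likelihood estimator exists and is unique. Moreover, $\sqrt E(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,(J^\top WJ)^{-1})$, and the deviance to $\chi^2_\delta$. Here $J$ is the Jacobian of $\eta$ at $\theta$ in affine coordinates on $\Theta_0$, and $W$ is diagonal with entries $w_{x,t}\exp(\eta_{x,t}(\theta))$.
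\end{theorem}

It is a different matter whether an algorithm finds $\hat\theta$. Let $p=q=1$ and let $\Theta_0$ be given by \eqref{eq:constr}. We call a sequence in $\Theta_0$ a descent sequence if it has two properties. First, each term is joined to the next by a continuous path in $\Theta_0$ along which $L_Y$ does not increase. Second, each of its limit points is a stationary point of $L_Y$.

An example is alternating exact minimisation over $(\beta^{(0)},\beta^{(1)})$ and over $(\alpha,\kappa,\iota)$. The first property holds because $L_Y$ is convex in each block. The second holds for exact two-block minimisation of any continuously differentiable function; see \cite{GS}.

Estimated period indices are typically close to a straight line. We therefore let $\theta_\sigma\in\Theta_0$ have fixed $\alpha,\beta^{(0)},\beta^{(1)},\iota$ and
\[
\kappa_t=\mu\Big(t-\frac{T+1}2\Big)+\sigma\xi_t,\qquad \sum_t\xi_t=0.
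\]
For instance, $\kappa$ may be the centred path of a random walk with drift $\mu$ and volatility $\sigma$.

\begin{theorem}\label{thm:trap}
Let $p=q=1$, $X\geq2$ and $T\geq8$. For Lebesgue-almost all $(\alpha,\beta^{(0)},\beta^{(1)},\iota,\mu,\xi)$ satisfying the constraints there is a constant $M$ with the following property. For every sufficiently small $\sigma>0$ and every $Y$ in a neighbourhood of $\eta(\theta_\sigma)$, the function $L_Y$ has a unique global minimiser on $\Theta_0$. Yet there is a non-empty open set $U\subset\Theta_0$ such that along every descent sequence starting in $U$
\begin{enumerate}
\item[(i)] all increments of $\kappa$ tend to $+\infty$ and all increments of $\iota$ to $-\infty$, or vice versa;
\item[(ii)] the fitted table stays within distance $M\sigma$ of $Y$;
\item[(iii)] the fitted loadings satisfy $\limsup\|\beta^{(1)}-\beta^{(0)}\|\leq M\sigma$.
\end{enumerate}
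\end{theorem}

The proof builds on the flat direction found by \cite{HV}. We show that the fitted table extends smoothly through the point of this direction at which the period drift is infinite. On one side of that point the fit improves as the point is approached, and the algorithm can never pass it.

\begin{remark}
A consistent starting value can be computed without iteration. Let $p=q=1$ and $T\geq9$. Write $b=\beta^{(1)}$ and $c=\beta^{(0)}$, and let $k$ and $g$ be the first differences of $\kappa$ and $\iota$. Then $D_{x,t}=\eta_{x,t+1}-\eta_{x,t}=b_xk_t+c_xg_{t-x}$. By antisymmetry, for $x\leq X-2$,
\[
\sum_{(i,j,l)}\sign(i,j,l)\,b_{x+i}\,c_{x+j}\,D_{x+l,t-j}=0,\qquad t=3,\ldots,T-1,
\]
where the sum is over the permutations of $(0,1,2)$. The six series $k_{t-j}$ and $g_{t-x-1-j}$, $j=0,1,2$, are generically linearly independent, as sums of distinct exponentials show. Hence any relation $\sum_{j\neq l}a_{jl}D_{x+l,t-j}=0$ satisfies
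\[
\sum_{l\neq j}a_{jl}b_{x+l}=0,\qquad a_{jl}c_{x+l}+a_{lj}c_{x+j}=0.
\]
These equations link the six coefficients in a cycle, so the relation is unique up to scale. They also express $b_{x+1}/b_x$, $b_{x+2}/b_{x+1}$ and the corresponding ratios for $c$ through $(a_{jl})$.

One may therefore estimate $(a_{jl})$ by the last singular vector of a $(T-3)\times6$ matrix of observed differences, read off the loadings, and obtain $(\alpha,\kappa,\iota)$ by linear regression. For generic $\theta$ the result equals $\theta$ at $Y=\eta(\theta)$ and is continuous there. It is thus consistent in the setting of theorem \ref{thm:mle}.
\end{remark}

\section{Discussion}
Cohort models of the Lee-Carter type have no hidden generic indeterminacy, whatever the number of period and cohort terms. Once a residual degree of freedom is left, the evident invariances are the only ones. For \eqref{eq:RH} a fifth linear constraint is therefore a testable restriction and not a normalisation. Divergence of a fitting algorithm, in turn, does not show that the model is unidentified or that the estimator does not exist.

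These results have limits. We do not describe the exceptional parameters explicitly, and near them the variance in theorem \ref{thm:mle} may be very large. Our asymptotics concern growing exposures on a fixed table. They say nothing about the two-step procedure as $T\to\infty$, for which see \cite{LP}. Lastly, theorem \ref{thm:trap} establishes one mechanism of divergence, and we do not claim that it accounts for every failure reported in practice.

\appendix
\section{Appendix}
Put $n=X+1$ and $m=T-1$. In the first two subsections we work over $\C$, and dimension means the dimension of a constructible set. The rows of an $n\times m$ matrix $N$ are indexed by $x=0,\ldots,X$ and its columns by $t=1,\ldots,m$. The cells with $t-x=h$ form diagonal $h$.

Let $\Nc$ be $N$ arranged by cohort. This is the $n\times(n+m-1)$ matrix with columns $h=1-X,\ldots,m$, whose entry $(x,h)$ is $N_{x,x+h}$ if $1\leq x+h\leq m$ and zero otherwise. We say that a matrix is in general position if all its maximal minors are non-zero.

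\subsection{Two dimension bounds}
Give each variable an integer weight, and each monomial the sum of the weights of its factors. The initial form of a polynomial is the sum of its terms of least weight. We use the following standard fact.
\begin{quote}
(F) The common zero set of finitely many homogeneous polynomials has at most the dimension of the common zero set of their initial forms.
\end{quote}
To see this, multiply each variable of weight $w$ by $z^w$ and divide each polynomial by its lowest power of $z$. This gives a family of cones, which are isomorphic to the first set for $z\neq0$ and equal to the second for $z=0$. Now apply upper semicontinuity of the fibre dimension at the vertex.

\begin{lemma}\label{lem:dim}
Let $B\in\C^{n\times p}$ and $C\in\C^{n\times q}$ be in general position. Let $1\leq r\leq m$ and $s\geq1$, and write $a_+=\max\{a,0\}$. Then
\begin{align}
\dim\{N:\ B^\top N=0,\ \rank\Nc\leq s\}&\leq m(s-p)_+,\label{eq:dimB}\\
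\dim\{N:\ C^\top\Nc=0,\ \rank N\leq r,\ \rank\Nc\leq s\}&\leq(r-q)_+(s+m-r).\label{eq:dimC}
\end{align}
\end{lemma}
The case $r=q$ of \eqref{eq:dimC} is the diagonal construction of \cite{Roth}.

\begin{proof}
For \eqref{eq:dimB} give cell $(x,t)$ the weight $t^2$. Each equation in $B^\top N=0$ involves a single column and is its own initial form. Take $s+1$ cells $(x_k,t)$ in one column, and consider the minor of $\Nc$ with rows $x_k$ and columns $t-x_k$. The term belonging to a permutation $\pi$, if present, has weight
\[
\sum_k(t+x_k-x_{\pi(k)})^2=(s+1)t^2+\sum_k(x_k-x_{\pi(k)})^2.
\]
So the initial form is $\pm\prod_kN_{x_k,t}$. In a common zero of the initial forms, each column has at most $s$ non-zero entries and is annihilated by $B^\top$. By general position such columns form a set of dimension at most $(s-p)_+$. Now (F) gives \eqref{eq:dimB}.

For \eqref{eq:dimC} we apply (F) twice. A chain is a sequence of cells along which both $x$ and $t$ increase strictly.

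{\it Step 1.} Use the weights $(t-x)^2$. They are constant on each column of $\Nc$. Hence the entries of $C^\top\Nc$ and all minors of $\Nc$ are their own initial forms. Consider a minor of $N$ with rows $x_0<\dots<x_r$ and columns $t_0<\dots<t_r$. The term belonging to $\pi$ has weight $\mathrm{const}-2\sum_kx_kt_{\pi(k)}$. By the rearrangement inequality the initial form is $\prod_kN_{x_k,t_k}$. It therefore suffices to bound the dimension of
\[
Z_S=\{N:\ N\mbox{ vanishes outside }S,\ C^\top\Nc=0,\ \rank\Nc\leq s\}
\]
for each set $S$ of cells that contains no chain of $r+1$ cells.

{\it Step 2.} For $(x,t)\in S$ let $H(x,t)$ be the largest number of cells in a chain in $S$ that ends at $(x,t)$. Then $1\leq H(x,t)\leq\min\{r,t\}$. Define the level of the cell as
\[
\max\{H(x,t),\ t-m+r\}.
\]
Levels lie in $\{1,\ldots,r\}$ and increase strictly along chains in $S$. A cell of level $k$ satisfies $k\leq t\leq k+m-r$. Thus each level occupies at most $m-r+1$ columns and contains no chain of two cells.

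{\it Step 3.} Regard only the cells of $S$ as variables and use the weights $x(t-x+X)$. Since $t-x+X\geq1$, they increase strictly with age along each diagonal.

Let $(x,t)$ have level at most $q$. The cells of $S$ on a diagonal form a chain, so at most $q-1$ of those on the diagonal of $(x,t)$ have a lower age. By general position some linear combination of the columns of $C$ vanishes at these lower ages and equals one at $x$. The corresponding linear equation of $Z_S$ on this diagonal has initial form $N_{x,t}$.

Next take $s+1$ cells $(x_k,t_k)$ of one level with $x_0<\dots<x_s$. Then $t_0\geq\dots\geq t_s$, so $h_k=t_k-x_k$ decreases strictly. In the minor of $\Nc$ with rows $x_k$ and columns $h_k$, the term belonging to $\pi$, if present, has weight $\sum_kx_k(h_{\pi(k)}+X)$. By the rearrangement inequality the initial form is $\pm\prod_kN_{x_k,t_k}$.

Consequently a common zero of these initial forms is supported on the levels $q+1,\ldots,r$, and on at most $s$ rows within each level. A set of cells in $a$ rows and $b$ columns without a chain of two cells has at most $a+b-1$ elements. Indeed, after numbering these rows and columns consecutively it meets each diagonal at most once. Each of the $(r-q)_+$ levels therefore contributes at most $s+m-r$ cells to the support, and (F) gives \eqref{eq:dimC}.
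\end{proof}

\subsection{Proof of theorem \ref{thm:main}}
Let $K$ be the $m\times p$ matrix whose rows are the differences $\kappa_{t+1}-\kappa_t$. Let $G$ be the $(n+m-1)\times q$ matrix whose rows are the differences $\iota_{h+1}-\iota_h$. The differenced table $(\eta_{x,t+1}-\eta_{x,t})$ is
\[
\phi(\vartheta)=BK^\top+C\ast G,\qquad (C\ast G)_{x,t}=\sum_{l=1}^qC_{x,l}G_{t-x,l},
\]
where $\vartheta=(B,K,C,G)$ has $P=p(n+m)+q(2n+m-1)$ entries. The first column of $\eta$, together with $\kappa_1$, $\iota_{1-X}$ and $\vartheta$, is a global polynomial coordinate system on $\Theta$. Hence $\rank d\eta=n+\rank d\phi$.

The image of $d\phi$ at $\vartheta$ is $\mathcal T_1+\mathcal T_0$, where
\[
\mathcal T_1=\{\dot BK^\top+B\dot K^\top\},\qquad \mathcal T_0=\{\dot C\ast G+C\ast\dot G\}
\]
and the dotted matrices are arbitrary. A stress of $\vartheta$ is an $n\times m$ matrix $N$ that annihilates this image under the pairing $\sum_{x,t}N_{x,t}N'_{x,t}$. Equivalently,
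\begin{equation}\label{eq:stress}
B^\top N=0,\qquad NK=0,\qquad C^\top\Nc=0,\qquad \Nc G=0.
\end{equation}
Let $\Omega\subset\C^P$ be the dense Zariski open set on which $B,K,C,G$ are in general position and $d\phi$ has its maximal rank. The space of stresses has a constant dimension $\nu$ on $\Omega$. Changes of basis and corner cohorts give
\begin{equation}\label{eq:tangent}
\dim\mathcal T_1\leq p(n+m)-p^2,\qquad \dim\mathcal T_0\leq q(2n+m-1)-q^2-q(q-1).
\end{equation}
The right-hand sides add up to $nm-\delta$, because \eqref{eq:delta} can be written as
\begin{equation}\label{eq:delta2}
\delta=(n-q)(m-2q)-p(n+m-p).
\end{equation}
Hence $\nu\geq\delta$, and equality implies $\mathcal T_1\cap\mathcal T_0=\{0\}$.

\begin{lemma}\label{lem:stress}
We have $\nu=\delta_+$. If $\delta>0$, a generic $\vartheta$ has a stress $N$ with $\rank\Nc=n-q$ and $\rank N=\min\{n,m\}-p$.
\end{lemma}

\begin{proof}
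If $\nu=0$, then $\delta\leq0$ and there is nothing to prove. Let $\nu>0$. The pairs $(\vartheta,N)$ with $\vartheta\in\Omega$ and $N$ a stress of $\vartheta$ form a vector bundle over $\Omega$. It is irreducible of dimension $P+\nu$. On a dense open subset $I$ the ranks of $N$ and $\Nc$ take their maximal values $r\geq1$ and $s\geq1$. By \eqref{eq:stress} and \eqref{eq:size} the integers
\[
i=n-p-r,\qquad j=m-p-r,\qquad u=n-q-s,\qquad f=m-p-2q
\]
are non-negative. A non-zero cone has positive dimension, so lemma \ref{lem:dim} gives $s>p$ and $r>q$.

Given $N$, the equations \eqref{eq:stress} confine $B$, $K$, $C$ and $G$ to linear subspaces of codimension $pr$, $pr$, $qs$ and $qs$, respectively. We now bound $\dim I=P+\nu$ in two ways. Choosing first $B$, then $N$, and then $(K,C,G)$, we obtain from \eqref{eq:dimB} and \eqref{eq:delta2}
\begin{equation}\label{eq:count1}
\nu\leq m(s-p)-pr-2qs=\delta-uf-(u-i)p.
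\end{equation}
Choosing first $C$, then $N$, and then $(B,K,G)$, we obtain from \eqref{eq:dimC}
\begin{equation}\label{eq:count2}
\nu\leq(r-q)(s+m-r)-2pr-qs=\delta-uf-(i-u)j.
\end{equation}
For the last equality, note that the bound in \eqref{eq:count2} minus the bound in \eqref{eq:count1} equals $(m-r)(r+p-q-s)=(p+j)(u-i)$.

We use \eqref{eq:count1} if $u\geq i$ and \eqref{eq:count2} if $u\leq i$. In either case $\nu\leq\delta-uf$. Since $\nu\geq\delta$, it follows that $\nu=\delta$ and $uf=0$. Now $\delta>0$ forces $f>0$, and so $u=0$. Then \eqref{eq:count2} gives $ij=0$. These are the asserted ranks, and $I$ projects onto a dense open subset of $\Omega$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
A proper algebraic subset of $\C^P$ meets $\R^P$ in a proper algebraic subset. Generic statements over $\C$ thus apply to generic real parameters. By lemma \ref{lem:stress} the maximal rank of $d\eta$ is $(X+1)T-\delta_+$, and this is the dimension of $\eta(\Theta)$.

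Let $\delta\leq0$. Then $\eta$ is a submersion at a generic $\theta$, so the model is saturated. Near $\theta$ the parameters with the same table form a manifold of codimension $(X+1)T$. It contains, near $\theta$, the equivalence class of $\theta$, which by section \ref{sec:count} is a manifold of codimension $(X+1)T-\delta$. The two agree near $\theta$ exactly if $\delta=0$. This proves (ii) and (iii).

Let $\delta>0$, and let $V$ be the Zariski closure of $\phi(\C^P)$. It is irreducible of dimension $nm-\delta$. For generic $\vartheta$ the point $\phi(\vartheta)$ is a smooth point of $V$, and the tangent space there is $\mathcal T_1\oplus\mathcal T_0$. Let $N$ be a stress as in lemma \ref{lem:stress}.

Suppose that $\eta(\tilde\theta)=\eta(\theta)$, so that $\phi(\tilde\vartheta)=\phi(\vartheta)$. Since $\phi$ maps into $V$, the image of $d\phi$ at $\tilde\vartheta$ lies in the same tangent space. Hence $N$ is also a stress of $\tilde\vartheta$. As $\rank\Nc=n-q$, this gives $\tilde C=CA_0$ for some matrix $A_0$, and therefore $\tilde C\ast\tilde G\in\mathcal T_0$. As $\rank N$ equals $n-p$ or $m-p$, the columns of $\tilde B$ lie in the span of those of $B$, or the columns of $\tilde K$ lie in the span of those of $K$. In both cases $\tilde B\tilde K^\top\in\mathcal T_1$. The sum $\mathcal T_1\oplus\mathcal T_0$ is direct, so
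\[
\tilde B\tilde K^\top=BK^\top,\qquad \tilde C\ast\tilde G=C\ast G.
\]
The first matrix has rank $p$. Hence $\tilde B=BA_1$ and $A_1\tilde\kappa_t=\kappa_t+v_1$ for an invertible $A_1$ and a vector $v_1$.

Put $y_h=A_0\tilde\iota_h-\iota_h$. The second equality says that, for each $x$, the number $\beta_x^{(0)\top}y_{t-x}$ does not depend on $t\in\{1,\ldots,T\}$. For $q-X\leq h\leq T-q$ diagonal $h$ has at least $q$ cells, and general position of $C$ gives $y_{h+1}=y_h$. There are at least $q$ such $h$, and the corresponding differences $\iota_{h+1}-\iota_h=A_0(\tilde\iota_{h+1}-\tilde\iota_h)$ span $\R^q$. Hence $A_0$ is invertible.

Let $v_0$ be the common value of $y_{q-X},\ldots,y_{T-q+1}$. Every age $x$ meets one of these cohorts, namely $q-x$ in year $q$. Therefore $z_h=y_h-v_0$ is orthogonal to $\beta_x^{(0)}$ whenever cohort $h$ is observed at age $x$. Finally, $\eta(\tilde\theta)=\eta(\theta)$ gives $\tilde\alpha=\alpha-Bv_1-Cv_0$. This is \eqref{eq:equiv}.
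\end{proof}

\subsection{Proofs of theorems \ref{thm:plugin} and \ref{thm:mle}}
\begin{proof}[Proof of theorem \ref{thm:plugin}]
The tables with given $(\alpha,B,C)$ form an affine space $\mathcal A$. Define $\tilde{\mathcal A}$ likewise. Both are proper subspaces, because $\delta>0$.

Under (a) the covariance matrix of the random table $\eta$ is therefore singular in both models. The error variance is thus the smallest eigenvalue of the covariance matrix of the observations. It follows that the error variances agree, and that $\eta$ and $\tilde\eta$ have the same expected values and covariances. Under (b) the probability generating function of the counts gives the Laplace transform of $(E_{x,t}\exp(\eta_{x,t}))$ on the unit cube. Hence $\eta$ and $\tilde\eta$ have the same distribution.

In both cases the supports of $\eta$ and $\tilde\eta$ have the same affine hull. The first hull is $\mathcal A$ by assumption, so $\mathcal A\subset\tilde{\mathcal A}$. A generic $(\alpha,B,C)$ can be completed to a parameter to which the proof of theorem \ref{thm:main}(i) applies. The table of this parameter lies in $\tilde{\mathcal A}$, which gives $\tilde B=BA_1$ and $\tilde C=CA_0$ with invertible $A_1$ and $A_0$.

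Moreover, $\mathcal T_1\cap\mathcal T_0=\{0\}$ at this parameter. Hence, for arbitrary $K'$ and $G'$, the equality $BK'^\top+C\ast G'=0$ implies that $K'$ and the rows $q-X,\ldots,T-q$ of $G'$ vanish. The increments \eqref{eq:incr} are therefore a linear function of $\eta$ that depends only on $B$ and $C$. The increments of $(A_1\tilde\kappa,A_0\tilde\iota)$ are the same function of $\tilde\eta$, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:mle}]
We first show that a generic $\theta\in\Theta_0$ satisfies
\begin{equation}\label{eq:proper}
\theta_l\in\Theta_0,\quad \eta(\theta_l)\to\eta(\theta)\quad\Longrightarrow\quad\theta_l\to\theta.
\end{equation}
We use three facts from semialgebraic geometry; see \citet[Chapter 2]{BCR}. A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain. A non-empty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. Taking the Zariski closure preserves dimension.

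Choose a dense Zariski open subset of $\Theta$ whose points are identifiable and equivalent to exactly one point of $\Theta_0$. Let $A$ be its image under $\eta$. Then $A\subset\eta(\Theta_0)\subset\overline A$ and $\dim A=\dim\Theta_0$. Each table in $A$ has exactly one preimage in $\Theta_0$, which defines a semialgebraic map $\psi:A\to\Theta_0$. Partition $A$ into finitely many semialgebraic sets $A_k$ on which $\psi$ is continuous. Let $Z$ be the Zariski closure of $\bigcup_k(\overline{A_k}\setminus A_k)$.

Since $\dim Z<\dim A$, a generic $\theta\in\Theta_0$ has $\eta(\theta)\notin Z$. Then $\eta(\theta)$ lies in one $A_k$ and in the closure of no other. All tables of the model near $\eta(\theta)$ therefore lie in $\overline{A_k}\setminus Z\subset A_k$. Continuity of $\psi$ on $A_k$ gives \eqref{eq:proper}. Also, $J$ is generically injective, because $\dim\eta(\Theta_0)=\dim\Theta_0$.

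The rest follows the classical argument of \cite{Birch}. For $Y=\eta(\theta)$ the Hessian of $L_Y$ at $\theta$ is positive definite. Choose a closed ball around $\theta$ on which this remains true for all $Y$ near $\eta(\theta)$. By \eqref{eq:proper}, the tables of parameters outside the open ball are bounded away from $\eta(\theta)$. So $L_Y$ is bounded away from zero there, uniformly for $Y$ near $\eta(\theta)$, whereas $L_Y(\theta)\to0$ as $Y\to\eta(\theta)$. The global minimum is thus attained inside the ball, at a unique point.

By the implicit function theorem this point is smooth in $Y$. In the Poisson case its derivative at $Y=\eta(\theta)$ is $(J^\top WJ)^{-1}J^\top W$. All counts are positive with probability tending to one, and $\sqrt E(Y-\eta(\theta))$ converges in distribution to $\mathcal N(0,W^{-1})$. The delta method gives the limit of $\hat\theta$. Up to $o_P(1)$, the deviance $EL_Y(\hat\theta)$ is the squared $W$-distance of $\sqrt E(Y-\eta(\theta))$ from the range of $J$. This range has codimension $\delta$.
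\end{proof}

\subsection{Proof of theorem \ref{thm:trap}}
\begin{proof}
Here $\delta>0$. For almost all choices, the polynomial that defines the exceptional set in theorem \ref{thm:mle} is non-zero at $\theta_1$. It then vanishes at $\theta_\sigma$ for only finitely many $\sigma$. This gives the unique minimiser. We construct $U$ in four steps.

{\it Step 1: coordinates that include infinite drift.} Write $b=\beta^{(1)}$, $c=\beta^{(0)}$, $k_t=\kappa_{t+1}-\kappa_t$, $g_h=\iota_{h+1}-\iota_h$ and $a_x=\eta_{x,1}$. These are coordinates on $\Theta_0$. We introduce new coordinates $\tau\in\R$ and $y=(a,d,\lambda,c,\bar g,z)$, subject to $\sum_xd_x=0$, $\sum_xc_x=1$ and $z_1=z_2=0$. With $S=\sum_xc_x\lambda^{-x}$ they are defined by
\begin{equation}\label{eq:chart}
b_x=\frac{c_x\lambda^{-x}}S+\tau d_x,\qquad k_t=z_t+\frac{\lambda^t}\tau,\qquad g_h=\bar g_h-\frac{\lambda^h}{\tau S}.
\end{equation}
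Since $\lambda=k_2/k_1$ and $\tau=\lambda/k_1$, this is a diffeomorphism from $\{\tau\neq0,\lambda>0,S\neq0\}$ onto an open subset of $\Theta_0$. The terms in $1/\tau$ cancel in the differenced table, which equals
\begin{equation}\label{eq:ext}
d_x\lambda^t+c_x\bar g_{t-x}+\Big(\frac{c_x\lambda^{-x}}S+\tau d_x\Big)z_t.
\end{equation}
Hence $\eta$ and $L_Y$ extend smoothly to $\tau=0$.

Assume $\mu\neq0$. The coordinates of $\theta_0$ are $\tau_*=1/\mu$ and a point $y_*$ with $\lambda=1$, $z=0$, $d=\mu(b-c)$ and $\bar g_h=g_h+\mu$. Those of $\theta_\sigma$ are $\tau_*+O(\sigma)$ and $y_*+\sigma\omega_*+O(\sigma^2)$. With $\xi_t'=\xi_{t+1}-\xi_t$, the $z$-component of $\omega_*$ is
\[
\zeta_t=\xi_t'-\xi_1'-(t-1)(\xi_2'-\xi_1').
\]
The map from $(\alpha,b,c,\iota,\mu,\xi)$ to $(a,d,c,\bar g,\tau_*,\zeta)$ is a submersion. It therefore suffices to prove the claim for almost all values of the latter.

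By \eqref{eq:ext} the table $\eta(\tau,y_*)$ does not depend on $\tau$. The derivative of $\eta$ with respect to $y$ at $(\tau,y_*)$ has the form $J_0+\tau J_1$. For a direction $\omega=(\dot a,\dot d,\dot\lambda,\dot c,\dot g,\dot z)$, the table $J_0\omega$ has first column $\dot a$ and differences
\[
\dot d_x+\dot\lambda\,t\,d_x+\dot c_x\bar g_{t-x}+c_x\dot g_{t-x}+c_x\dot z_t.
\]
The table $J_1\omega$ has first column zero and differences $d_x\dot z_t$.

{\it Step 2: generically $J_0$ is injective and $J_1\omega_*$ is not in its range.} Suppose that $J_0\omega+\gamma J_1\omega_*=0$. Then $\dot a=0$. Put $u_x=\dot d_x/c_x$, $e_x=\dot c_x/c_x$, $v_x=d_x/c_x$ and $\chi_t=\dot\lambda t+\gamma\zeta_t$. Dividing the differences by $c_x$ gives
\[
R_{x,t}:=u_x+e_x\bar g_{t-x}+\dot g_{t-x}+\dot z_t+v_x\chi_t=0.
\]
For $1\leq x\leq X-1$ and $1\leq t\leq m-1$, the combination $R_{x,t}+R_{x,t+1}-R_{x-1,t}-R_{x+1,t+1}$ reads
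\begin{multline*}
(2u_x-u_{x-1}-u_{x+1})+(e_x-e_{x+1})\bar g_{t-x}+(e_x-e_{x-1})\bar g_{t+1-x}\\
+(v_x-v_{x-1})\chi_t+(v_x-v_{x+1})\chi_{t+1}=0.
\end{multline*}
Generically the first and second differences of $v$ are non-zero. Generically, too, the five sequences
\[
1,\qquad t,\qquad \bar g_{t-x},\qquad \bar g_{t+1-x},\qquad (v_x-v_{x-1})\zeta_t+(v_x-v_{x+1})\zeta_{t+1}
\]
are linearly independent on $t=1,\ldots,m-1$. Indeed, the first four are independent for $\bar g_h=h^3$, and as $\zeta$ varies the fifth ranges over a space of dimension $m-2\geq5$.

It follows that $\gamma=\dot\lambda=0$, that $e$ is constant and that $u_x=u_0+u'x$ for some $u'$. From $\sum_x\dot c_x=0$ we get $e=0$. Next, $R_{x+1,t+1}-R_{x,t}=u'+\dot z_{t+1}-\dot z_t=0$ together with $\dot z_1=\dot z_2=0$ gives $u'=0$ and $\dot z=0$. Finally, $\sum_x\dot d_x=0$ gives $u_0=0$, and then $\dot g=0$. Thus $\omega=0$.

{\it Step 3: the limiting loss.} Take $Y=\eta(\theta_\sigma)$ and put $F_\sigma(\tau,\omega)=\sigma^{-2}L_Y(\tau,y_*+\sigma\omega)$. The table $\eta(\tau,y_*+\sigma\omega)-Y$ is $\sigma$ times a smooth function of $(\sigma,\tau,\omega)$. Also, $\varrho$ is the squared difference of its arguments times a smooth positive function. Hence $F_\sigma$ converges as $\sigma\to0$, together with its first derivatives and uniformly on compact sets, to
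\[
F(\tau,\omega)=\|(J_0+\tau J_1)\omega-(J_0+\tau_*J_1)\omega_*\|^2.
\]
The norm is a weighted Euclidean norm whose weights depend only on $y_*$ and $(w_{x,t})$.

Write $J_1\omega_*=J_0\omega_1+\rho$ with $\rho$ orthogonal to the range of $J_0$. By step 2 we have $\rho\neq0$. Neither $\omega_1$ nor $\rho$ depends on $\tau_*$, because $J_1\omega_*$ involves only $d$ and $\zeta$. The function $F(0,\cdot)$ has the unique minimiser $\omega_0=\omega_*+\tau_*\omega_1$, and
\[
\partial_\tau F(0,\omega_0)=-2\tau_*\big(\|\rho\|^2+\tau_*\langle\rho,J_1\omega_1\rangle\big).
\]
This vanishes for at most one non-zero value of $\tau_*$, which we exclude. Suppose that it is positive. If it is negative, the argument below applies on the side $\tau<0$.

{\it Step 4: the trap.} Choose $\tau_1>0$ and a closed ball $\mathcal B$ around $\omega_0$ such that $\partial_\tau F>0$ on $Q=[0,\tau_1]\times\mathcal B$. Then $(0,\omega_0)$ is the only minimiser of $F$ on $Q$. Put
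\[
\Gamma=(\{\tau_1\}\times\mathcal B)\cup([0,\tau_1]\times\partial\mathcal B).
\]
By compactness there is a number $\ell$ such that
\[
F(0,\omega_0)<\ell<\min_\Gamma F,\qquad \min_Q\partial_\tau F>0.
\]
These strict inequalities hold for $F_\sigma$ if $\sigma$ is small. They continue to hold if $Y$ is moved within a small neighbourhood of $\eta(\theta_\sigma)$, which we take to have radius at most $\sigma$.

Through \eqref{eq:chart}, with $y=y_*+\sigma\omega$, the set $Q\cap\{\tau>0\}$ corresponds to a set $Q'\subset\Theta_0$. This set is closed, because $k_1=\lambda/\tau\to\infty$ as $\tau\downarrow0$. Its boundary corresponds to $\Gamma\cap\{\tau>0\}$, where $L_Y>\sigma^2\ell$. Hence
\[
U=\{\theta\in Q':\ L_Y(\theta)<\sigma^2\ell\}
\]
is open and non-empty, and no continuous path along which $L_Y$ does not increase can leave it. A descent sequence starting in $U$ therefore stays in $Q'$. Since $\partial_\tau L_Y>0$ there, $Q'$ contains no stationary point, and the sequence has no limit point. As $Q$ is compact, $\tau\to0$ along the sequence.

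On $Q$ the coordinates $d$, $z$ and $\bar g$ are bounded, and $\lambda$ and $S$ are $1+O(\sigma)$. Claims (i) and (iii) thus follow from \eqref{eq:chart}. Claim (ii) holds because $\eta(\tau,y_*+\sigma\omega)-Y=O(\sigma)$ uniformly on $Q$.
\end{proof}

\end{document}
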